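\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{babel,float,amsmath,amsthm,amssymb,stmaryrd}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rng}[1]{\llbracket 1,#1\rrbracket}
\newcommand{\grec}{\gamma_{\rm recycle}^{N}}
\newcommand{\gsp}{\gamma_{\rm sparse}^{N}}

\begin{document}

\title{The cost of unbiased approximations of products of expectations}
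\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of a latent variable model with $n$ observations is a product of $n$ expectations. The recycled estimator of Lee, Tiberi and Zanella approximates it without bias from $\mathcal{O}(n)$ simulations, but still evaluates the observation density of the order of $n^{2}$ times. We determine how many evaluations are needed. We construct a non-negative, unbiased, black-box estimator whose second moment is at most $1+\epsilon$ times that of the recycled estimator for all bounded potential functions, and whose cost adapts to the spectrum of their covariance matrix. For a well-specified model with an integrable envelope, it makes of the order of $n\sum_{j}\min(1,n\lambda_{j})$ evaluations, where the $\lambda_{j}$ are the squared canonical correlations between the latent variable and the observation. This holds up to a logarithmic factor, which is absent for polynomially or exponentially decaying spectra. No algorithm, biased or not, achieves a smaller order in the worst case over models with a given bound on the spectrum. The number of evaluations is always $o(n^{2})$. For analytic observation densities and light-tailed data, the total running time is linear in $n$ up to logarithms, with no regularity required of the simulator.
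\end{abstract}

\section{Introduction}

Let $\mu$ be a probability measure on a countably generated measurable space $(E,\mathcal{E})$, and write $\mu(f):=\int f\,{\rm d}\mu$. Suppose that we can simulate from $\mu$, and that we can evaluate potential functions $G_{1},\ldots,G_{n}:E\to[0,1]$ with $\mu(G_{p})>0$. Nothing else is known about them. We seek a non-negative and unbiased approximation of
\[
\gamma:=\prod_{p=1}^{n}\mu(G_{p}),
\]
as required by pseudo-marginal Markov chains \citep{beaumont,ar09}. We write $\bar{G}_{p}:=G_{p}/\mu(G_{p})$ and $\llbracket i,j\rrbracket:=\{i,\ldots,j\}$. The case of most statistical interest is the following.

\begin{example}\label{ex:latent}
Let $X\sim\mu$, and given $X$ let $Y$ have density $g(X,\cdot)$ with respect to a $\sigma$-finite measure on $\mathsf{Y}$. The density of $Y$ is $\nu(y):=\mu(g(\cdot,y))$. Suppose that an envelope $\bar{g}(y)\geq\sup_{x}g(x,y)$ is known. For observations $y_{1},\ldots,y_{n}$, take $G_{p}:=g(\cdot,y_{p})/\bar{g}(y_{p})$. The likelihood $\prod_{p}\nu(y_{p})$ is then a known multiple of $\gamma$.
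\end{example}

If each factor of $\gamma$ is estimated separately, a bounded relative variance typically costs of the order of $n^{2}$ simulations and $n^{2}$ evaluations. \citet{ltz} showed that the simulations can be shared, by adapting an estimator of the permanent due to \citet{kuz}. Draw particles $\zeta_{1},\ldots,\zeta_{N}$ independently from $\mu$ and put $R_{1}:=\rng{N}$. For $p=1,\ldots,n$, choose $K_{p}\in R_{p}$ with probabilities proportional to $G_{p}(\zeta_{j})$, or uniformly if these all vanish, and put $R_{p+1}:=R_{p}\setminus\{K_{p}\}$. Their recycled estimator is
\begin{equation}\label{eq:rec}
\grec:=\prod_{p=1}^{n}a_{p},\qquad a_{p}:=\frac{1}{|R_{p}|}\sum_{j\in R_{p}}G_{p}(\zeta_{j}).
\end{equation}
In the setting of Example~\ref{ex:latent}, $\mathsf{E}$ will denote expectation over independent observations with density $\nu$, and $\E$ expectation over the Monte Carlo randomness.

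\begin{prop}[{\citealp[Theorems 2 and 3]{ltz}}]\label{prop:ltz}
For $N\geq n$ we have $\E[\grec]=\gamma$. In the setting of Example~\ref{ex:latent},
\[
\mathsf{E}\,\E\big[(\grec/\gamma)^{2}\big]=\prod_{p=1}^{n}\Big(1+\frac{C}{N-p+1}\Big),\qquad C:=\mathsf{E}[\mu(\bar{G}_{1}^{2})]-1.
\]
\end{prop}

Thus $N=\mathcal{O}(n)$ simulations suffice. However, (\ref{eq:rec}) involves about $nN$ evaluations. As \citet{ltz} point out, the running time remains quadratic, and the gain for large $n$ is a constant factor fixed by the relative prices of simulation and evaluation. The question remains whether the quadratic cost is intrinsic.

We show that it is not, and identify what replaces it. Our estimator $\gsp$ is non-negative and unbiased, and its second moment is at most $1+\epsilon$ times that of $\grec$ for every $\mu$ and all potentials. It needs about $DN$ evaluations, where $D$ is an effective dimension of the potentials. The user supplies neither $D$ nor a basis. In Example~\ref{ex:latent}, let $\lambda_{1}\geq\lambda_{2}\geq\cdots$ be the squared canonical correlations between $X$ and $Y$, whose sum is $C$. For a fixed value of $\int\bar{g}$, the order of the cost changes from
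\[
n\sum_{j\geq1}n\lambda_{j}\qquad\text{to}\qquad n\sum_{j\geq1}\min(1,n\lambda_{j}).
\]
We prove that the second expression is a minimax lower bound for all algorithms. Our estimator attains it up to a constant when the spectrum decays regularly, and up to a factor $\log n$ in general.

Earlier routes below quadratic cost use more information about the model. The correlated pseudo-marginal method \citep{ddp} costs about $n^{3/2}$ per iteration. It controls ratios of likelihood estimates, and relies on a regular dependence of the simulations on the parameter. Randomized quasi-Monte Carlo \citep{tran}, multilevel parametric integration \citep{hs99} and fast summation \citep{gs91} exploit known smoothness in given coordinates. Closest in spirit to our method are reduced-basis control variates \citep{bl10} and cross approximation \citep{beb}, in which a few members of a family of functions are used to approximate the rest. Those methods give estimates that can be negative or biased, and negativity cannot in general be repaired afterwards \citep{jt15}.

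Section~\ref{sec:matrix} gives an algorithm for the product of the row averages of an arbitrary matrix. Section~\ref{sec:scaling} uses it to define $\gsp$ and bounds the cost. Section~\ref{sec:latent} contains the upper and lower bounds for latent variable models, Section~\ref{sec:applications} treats two classes of examples, and Section~\ref{sec:discussion} discusses limitations. The proofs are in the appendices. We write $\lesssim$ for inequality up to an absolute constant. Real arithmetic operations and uniform random numbers have unit cost.

\section{Products of row averages and their approximation\label{sec:matrix}}

Fix a matrix $A\in[0,1]^{n\times N}$ and sets $\rng{N}\supseteq R_{1}\supseteq\cdots\supseteq R_{n}$ with $|R_{n}|\geq N/2$. We regard the rows $A_{p}$ as functions on $\rng{N}$, with the norm $\|f\|^{2}:=N^{-1}\sum_{j}f(j)^{2}$. Let $\omega_{p}$ be the uniform distribution on $R_{p}$ and $a_{p}:=\omega_{p}(A_{p})$. The aim is to estimate $\prod_{p}a_{p}$ while reading few entries of $A$.

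We use two known tools. The first is the decomposition of a distribution into two-point distributions with the same mean, familiar from Skorokhod embedding. It is a simple case of balanced sampling \citep{dt04}, and its fast implementation follows the hierarchical recombination of \citet{ll12}.

\begin{lem}\label{lem:pair}
For every function $b$ on $\rng{N}$ there is a random probability measure $\eta$, supported on at most two points, such that $\E[\eta]=\omega_{p}$ and $\eta(b)=\omega_{p}(b)$ almost surely. The variable $T:=\eta(A_{p})$ satisfies
\[
0\leq T\leq1,\qquad\E[T]=a_{p},\qquad\var(T)\leq2\|A_{p}-b\|^{2}.
\]
\end{lem}

We call $T$ a \emph{$b$-balanced draw} from row $p$. It obeys the variance bound that a control variate $b$ would give, and it cannot be negative.

The second tool finds a good $b$ from a few entries. It is due to \citet{cd24}, who randomized the barrier method of \citet{bss}. We include a proof of the version needed here.

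\begin{lem}\label{lem:design}
Let $V$ be a $k$-dimensional space of functions on $\rng{N}$. In $\mathcal{O}(Nk^{3})$ operations one can draw a \emph{design}, consisting of $4k$ indices with positive weights, such that for each fixed $f$ the weighted least squares fit $b\in V$ to $f$ on the design satisfies $\E\|f-b\|^{2}\leq5\dist(f,V)^{2}$.
\end{lem}

For $S\subseteq\rng{n}$, let $V_{S}$ be the span of the constant function and the rows indexed by $S$. Algorithm~\ref{alg:rows} makes two passes. The first selects a set $S$ of rows to be read in full, and fits each row using those selected before it. The second estimates the averages of the unselected rows by balanced draws. All draws use fresh randomness.

\begin{algorithm}
\caption{Approximating $\prod_{p}a_{p}$ with tolerance $\epsilon\in(0,1]$\label{alg:rows}}
\begin{enumerate}
\item Set $S\leftarrow\emptyset$ and draw a design for $V_{S}$.
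\item For $p=1,\ldots,n$:
\begin{enumerate}
\item Let $b_{p}\in V_{S}$ be the fit to $A_{p}$ on the current design.
\item Repeat the following at most $N$ times. Take two $b_{p}$-balanced draws $T,T'$ from row $p$, and $U\sim{\rm Uniform}(0,1)$. If $2U<(T-T')^{2}$, \emph{select} row $p$ and stop. Otherwise, stop if $2U<T+T'$.
\item If row $p$ was selected, read it in full, add $p$ to $S$ and draw a new design for $V_{S}$.
\end{enumerate}
\item Set $m\leftarrow\lceil4(|S|+1)/\epsilon\rceil$, and $Z_{p}\leftarrow a_{p}$ for $p\in S$.
\item For each $p\notin S$:
\begin{enumerate}
\item Perform trials, each of which draws $j\sim\omega_{p}$ and succeeds with probability $A_{pj}$. Let $L_{p}+1$ be the time of the second success, giving up after $N+1$ trials.
\item If $L_{p}\leq N$, let $Z_{p}$ be the average of $mL_{p}$ $b_{p}$-balanced draws from row $p$. Otherwise read the row in full and set $Z_{p}\leftarrow a_{p}$.
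\end{enumerate}
\item Return $Z\leftarrow\prod_{p}Z_{p}$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:rows}
Let $k:=|S|+1$ at the end of Algorithm~\ref{alg:rows}, and $\ell:=\sum_{p}\min(N,1/a_{p})$. For every matrix $A$:
\begin{enumerate}
\item $Z\geq0$ and $\E[Z]=\prod_{p}a_{p}$.
\item $\E[Z^{2}]\leq(1+\epsilon)\prod_{p}a_{p}^{2}$.
\item The expected number of entries read is $\lesssim(N+\ell/\epsilon)\E[k]$. The expected number of operations is $\lesssim(N+\ell/\epsilon)\E[k^{4}]\log(2N)$.
\item Let $J$ be a set of rows with $a_{p}>0$, and let $\Gamma_{J}$ be the covariance matrix of $(A_{pj}/\sqrt{a_{p}})_{p\in J}$ for $j$ uniform on $\rng{N}$. For all $t>0$,
\[
\E\big[t^{|S\cap J|}\big]\leq2^{n-|J|}\det(I+10t\,\Gamma_{J}).
\]
\end{enumerate}
\end{thm}

Two observations explain the result. First, if Step 2(b) would select a row with probability $q$, then Step 4 estimates the average of that row with relative variance exactly $q/m$. The number of rows selected therefore measures the total variance left in the others, and $m$ can be set from it. Second, the probability of selecting a row is bounded by a multiple of its squared distance from the rows already selected. A product of such squared distances is a Gram determinant, and the sum of these over all possible sets $S$ is the determinant in part 4. A related comparison between adaptive and volume sampling appears in \citet{dv06}.

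Part 4 leads us to define the \emph{effective dimension} of a positive semi-definite matrix $\Gamma$ as
\[
D(\Gamma):=1+\inf_{t\geq e}\frac{\log\det(I+t\Gamma)}{\log t}.
\]
It is at most $1+{\rm rank}(\Gamma)$ and at most $1+e\log\det(I+\Gamma)$. When all the $a_{p}$ are positive, part 4 and Jensen's inequality give $\E[k]\leq10D(\Gamma_{\rng{n}})$.

\begin{rem}
Parts 1 and 2 assume no low-rank structure. If the matrix has none, the algorithm reads more entries and keeps the same guarantee. With $R_{p}=\rng{N}$ for all $p$, Theorem~\ref{thm:rows} applies directly to the likelihood of an equally weighted mixture of $N$ known components, for arbitrary data.
\end{rem}

\section{Scaling of the number of evaluations with $n$\label{sec:scaling}}

Because the potentials are bounded, the indices $K=(K_{1},\ldots,K_{n})$ of the recycled estimator can be generated by rejection, without computing the averages in (\ref{eq:rec}). Algorithm~\ref{alg:sparse} does this and then estimates the product of those averages.

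\begin{algorithm}
\caption{Computing $\gsp$ for $N\geq2n$\label{alg:sparse}}
\begin{enumerate}
\item Simulate independent particles $\zeta_{1},\ldots,\zeta_{N}$ from $\mu$, and set $R_{1}\leftarrow\rng{N}$.
\item For $p=1,\ldots,n$:
\begin{enumerate}
\item Propose $j$ uniformly from $R_{p}$ and accept it as $K_{p}$ with probability $G_{p}(\zeta_{j})$, repeating as necessary. After $N$ rejections, evaluate $G_{p}$ at all the particles and draw $K_{p}$ directly.
\item Set $R_{p+1}\leftarrow R_{p}\setminus\{K_{p}\}$.
\end{enumerate}
\item Let $\gsp$ be the output of Algorithm~\ref{alg:rows} for $A_{pj}=G_{p}(\zeta_{j})$, evaluating an entry only when it is read.
\end{enumerate}
\end{algorithm}

The cost depends on the potentials through
\[
\tau:=\sum_{p=1}^{n}\frac{1}{\mu(G_{p})},\qquad
\Sigma_{pq}:=\frac{\mu(G_{p}G_{q})-\mu(G_{p})\mu(G_{q})}{\sqrt{\mu(G_{p})\mu(G_{q})}},\quad p,q\in\rng{n}.
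\]
The number $\tau\geq n$ is the expected cost of drawing once from each of the distributions $\bar{G}_{p}\mu$ by rejection. The covariance matrix $\Sigma$ has trace at most $n$.

\begin{thm}\label{thm:sparse}
For every $\mu$, all potentials $G_{1},\ldots,G_{n}$ and every $N\geq2n$:
\begin{enumerate}
\item $\gsp\geq0$, $\E[\gsp\mid\zeta,K]=\grec$ and $\E[\gsp]=\gamma$.
\item $\E[(\gsp)^{2}\mid\zeta,K]\leq(1+\epsilon)(\grec)^{2}$.
\item If $N\geq128\tau$, the expected number of evaluations is $\lesssim(N+\tau/\epsilon)D(\Sigma)$, and the expected number of operations is $\lesssim(N+\tau/\epsilon)D(\Sigma)^{4}\log N$.
\end{enumerate}
\end{thm}

Every upper bound on the second moment of $\grec$ therefore holds for $\gsp$ after multiplication by $1+\epsilon$. For fixed $\epsilon$, the number of evaluations per particle falls from $n$ to the order of $D(\Sigma)$.

\begin{rem}
The extra noise has little effect on the acceptance rate of a pseudo-marginal chain. If $U,U'\geq0$ are independent, with mean one and variance at most $\epsilon$, then for $x,x'\geq0$,
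\[
\E[\min(xU,x'U')]\geq\min(x,x')\big(1-\tfrac12\E|U-U'|\big)\geq\min(x,x')\big(1-\sqrt{\epsilon/2}\big).
\]
So the stationary rate of accepted moves between any two sets of parameter values is at least $1-\sqrt{\epsilon/2}$ times the rate obtained with $\grec$.
\end{rem}

\section{Latent variable models\label{sec:latent}}

We return to Example~\ref{ex:latent}, and assume that $B:=\int\bar{g}(y)\,{\rm d}y<\infty$. Let $1\geq\lambda_{1}\geq\lambda_{2}\geq\cdots\geq0$ be the eigenvalues of the quadratic form
\begin{equation}\label{eq:form}
f\mapsto\mathsf{E}\big[\mu\big(f(\bar{G}_{1}-1)\big)^{2}\big],\qquad f\in L^{2}(\mu).
\end{equation}
This form is the variance of the conditional mean of $f(X)$ given $Y$, so the $\lambda_{j}$ are the squared canonical correlations. Their sum is $C\leq B-1$. Define
\[
d_{n}(\lambda):=\sum_{j\geq1}\min(1,n\lambda_{j}),\qquad
D_{n}(\lambda):=1+\inf_{t\geq e}\frac{1}{\log t}\sum_{j\geq1}\log(1+tn\lambda_{j}).
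\]

\begin{thm}\label{thm:upper}
Let $\delta,\epsilon\in(0,1]$ and $N=\lceil384nB/(\delta\epsilon)\rceil$. With probability at least $1-\delta$, observations drawn from the model are such that:
\begin{enumerate}
\item $N\geq128\tau$ and $\var(\gsp/\gamma)\leq2\epsilon$.
\item The expected number of evaluations is $\lesssim ND_{n}(\lambda)/\delta$.
\item The expected number of operations is $\lesssim N\{D_{n}(\lambda)/\delta\}^{4}\log N$.
\end{enumerate}
Moreover, $D_{n}(\lambda)=o(n)$ as $n\to\infty$ for every fixed model.
\end{thm}

Hence $\mathcal{O}(n)$ simulations and $o(n^{2})$ evaluations suffice for every model with an integrable envelope.

For the converse, let $\lambda^{*}$ be a non-increasing, non-negative sequence with sum at most one. Let $\mathcal{M}(\lambda^{*})$ be the class of models with $B\leq2$ and $\lambda_{j}\leq\lambda_{j}^{*}$ for all $j$. We allow any randomized algorithm that is given $\mu$, $\bar{g}$ and the observations, and evaluates $g$ at adaptively chosen points. Its output $\hat{\gamma}$ may be biased.

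\begin{thm}\label{thm:lower}
There is an absolute constant $c_{0}>0$ with the following property. Suppose that $d_{n}(\lambda^{*})\geq1/c_{0}$. For every algorithm making at most $c_{0}nd_{n}(\lambda^{*})$ evaluations, there is a model in $\mathcal{M}(\lambda^{*})$ such that, with observations drawn from that model,
\begin{equation}\label{eq:success}
e^{-c_{0}}\gamma\leq\hat{\gamma}\leq e^{c_{0}}\gamma
\end{equation}
has probability at most $1/4$.
\end{thm}

Let ${\rm cost}_{n}(\lambda^{*})$ be the least number of evaluations with which some algorithm achieves (\ref{eq:success}) with probability at least $1/2$ for every model in $\mathcal{M}(\lambda^{*})$.

\begin{cor}\label{cor:rates}
If $d_{n}(\lambda^{*})\geq1/c_{0}$, then
\[
nd_{n}(\lambda^{*})\lesssim{\rm cost}_{n}(\lambda^{*})\lesssim nD_{n}(\lambda^{*})\lesssim nd_{n}(\lambda^{*})\log n.
\]
If $j^{a}\lambda_{j}^{*}$ is non-decreasing for some $a>0$, the factor $\log n$ can be replaced by $1+a$. The following orders are exact as $n\to\infty$:
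\begin{center}
\begin{tabular}{l|ccc}
$\lambda_{j}^{*}$ proportional to & $\exp(-j^{1/r})$, $r\geq1$ & $j^{-\alpha}$, $\alpha>1$ & $j^{-1}\log^{-2}(j+1)$\\ \hline
${\rm cost}_{n}(\lambda^{*})$ & $n(\log n)^{r}$ & $n^{1+1/\alpha}$ & $n^{2}/\log n$
\end{tabular}
\end{center}
\end{cor}

The same estimator attains all these orders. In these cases, requiring unbiasedness and non-negativity, and not knowing the spectrum, together cost only a constant factor.

\begin{rem}\label{rem:nearby}
Suppose that the observations have density $\nu_{0}$, with $\chi^{2}(\nu_{0}\,\|\,\nu)\leq c/n$. By the Cauchy--Schwarz inequality, the conclusions of Theorem~\ref{thm:upper} fail with probability at most $(e^{c}\delta)^{1/2}$. In a regular parametric model this covers parameter values within $\mathcal{O}(n^{-1/2})$ of the truth, which is where the posterior distribution concentrates.
\end{rem}

\section{Applications\label{sec:applications}}

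\subsection{Analytic observation densities: gene expression}

Rapid decay of the spectrum can come from the observation density alone. The next result assumes no regularity in the latent variable, which may be an entire simulated trajectory.

\begin{prop}\label{prop:analytic}
Let $\mathsf{Y}=\mathbb{R}^{r}$ with Lebesgue measure. Suppose that, for some $M,\beta>0$, we have $\int\exp(|y|^{\beta})\nu(y)\,{\rm d}y<\infty$ and
\[
|\partial_{y}^{\alpha}g(x,y)|\leq M^{|\alpha|+1}\alpha!\qquad\text{for all }x,\ y\text{ and all multi-indices }\alpha.
\]
Take $\bar{g}=M$ and $\epsilon=1/2$. There are a constant $c$ and a choice of $N=N(n)$ such that, with probability tending to one over observations drawn from the model, $\var(\gsp/\gamma)\leq1$ and the expected total number of simulations, evaluations and operations is at most $n(\log n)^{c}$.
\end{prop}

The derivative bounds hold whenever $Y$ is a measurable function of $X$ plus independent, non-degenerate Gaussian noise. The Poisson-Beta model for gene expression studied by \citet{ltz} has this form and has exponential tails. Its likelihood can therefore be estimated without bias, and with bounded relative variance, in nearly linear time.

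\subsection{Approximate Bayesian computation}

In noisy approximate Bayesian computation without summary statistics \citep{fp12}, $\mu$ is the distribution of one simulated observation and $g$ is a smoothing kernel. With a Gaussian kernel, Proposition~\ref{prop:analytic} covers the $g$-and-$k$ model, whose tails are stretched exponential. With a uniform kernel the potentials are indicator functions, and a polynomial saving remains.

\begin{prop}\label{prop:vc}
Suppose that the $G_{p}$ are indicators of sets from a class of Vapnik--Chervonenkis dimension at most $v$, where $v\geq1$. Then $D(\Sigma)\leq c_{v}\tau^{v/(v+1)}$ for every $\mu$, where $c_{v}$ depends only on $v$.
\end{prop}

For a fixed model with $B<\infty$, Theorems~\ref{thm:sparse} and~\ref{thm:upper} then give a bounded relative variance with $\mathcal{O}(n^{2-1/(v+1)})$ evaluations. A method designed for a known geometry can do better, for instance by sorting when the sets are intervals. Algorithm~\ref{alg:sparse} uses membership tests only.

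\section{Discussion\label{sec:discussion}}

Recycling makes the number of simulations needed for a likelihood linear in the number of observations. We have shown that the number of evaluations can be reduced as well, and that its minimax order is determined by the canonical correlations. Each canonical direction requires $\min(1,n\lambda_{j})$ evaluations per observation, where plain Monte Carlo spends $n\lambda_{j}$.

The bound on the number of particles needs the model to fit the data, as in Remark~\ref{rem:nearby}. Theorem~\ref{thm:sparse} holds for all data, but $\var(\grec/\gamma)$ is at least $\var_{\mu}(\sum_{p}\bar{G}_{p})/N$, the variance of its linear Hoeffding projection. Under a fixed misspecification this is typically of order $n^{2}/N$, and $\gsp$ inherits that limitation.

Our optimality statements concern evaluations, at a fixed accuracy and with $B$ bounded. The bound on arithmetic has a higher power of the effective dimension. It is nearly linear in $n$ when the spectrum decays exponentially, but for slow decay the method helps only when evaluations are expensive. We have not optimized constants or carried out numerical experiments. We also do not know whether the logarithmic gap in Corollary~\ref{cor:rates} can be closed for irregular spectra.

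\appendix
\section*{Appendices}

\section{Proof of Theorem~\ref{thm:rows}}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $w$ be a probability vector, $\bar{b}:=\sum_{i}w_{i}b_{i}$ and
\[
\Delta:=\sum_{i}w_{i}(b_{i}-\bar{b})_{+}=\sum_{i}w_{i}(\bar{b}-b_{i})_{+}.
\]
For each $i$ with $b_{i}=\bar{b}$, output $\delta_{i}$ with probability $w_{i}$. For each pair with $b_{i}<\bar{b}<b_{j}$, output
\begin{equation}\label{eq:pair}
\frac{(b_{j}-\bar{b})\delta_{i}+(\bar{b}-b_{i})\delta_{j}}{b_{j}-b_{i}}\qquad\text{with probability}\qquad\frac{w_{i}w_{j}(b_{j}-b_{i})}{\Delta}.
\end{equation}
Every output gives $b$ the mean $\bar{b}$. The expected mass at each $i$ is $w_{i}$, which also shows that the probabilities sum to one. Taking $w=\omega_{p}$ gives $\eta$.

For any $\eta$ with the two stated properties, $T\in[0,1]$, $\E[T]=a_{p}$ and $\eta(b)$ is constant. By Jensen's inequality and $|R_{p}|\geq N/2$,
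\[
\var(T)\leq\E\big[\{\eta(A_{p}-b)\}^{2}\big]\leq\omega_{p}\big((A_{p}-b)^{2}\big)\leq2\|A_{p}-b\|^{2}.\qedhere
\]
\end{proof}

\begin{rem}\label{rem:tree}
If $b$ is given by its coefficients in a stored basis of $k$ functions, such an $\eta$ can be drawn in $\mathcal{O}(k\log2N)$ operations. Place $\rng{N}$ among the leaves of a complete binary tree. At each node, store the number of elements of $R_{p}$ below it and the sum of each basis function over those elements. Deleting an element costs $\mathcal{O}(k\log2N)$, and adding a basis function costs $\mathcal{O}(N)$.

Begin with unit mass at the root. Given masses on at most two nodes of one level, divide each among its children in proportion to their counts. Apply (\ref{eq:pair}) to the at most four resulting masses, using the average of $b$ below each child. Continue down to the leaves. If each node's mass is spread uniformly over its elements of $R_{p}$, the resulting measures form a martingale that starts at $\omega_{p}$ and keeps the mean of $b$ fixed. The final measure thus has both required properties.
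\end{rem}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $\omega$ be uniform on $\rng{N}$. Let $\phi(j)\in\mathbb{R}^{k}$ list the values at $j$ of an orthonormal basis of $V$, so that $\omega(\phi\phi^{\top})=I$. We maintain a positive definite matrix $M$ with $\tr M^{-1}=1$, starting from $M=kI$. Necessarily $M\succeq I$. Put
\[
P:=M^{-1},\qquad Q:=(M-I/2)^{-1},\qquad\Delta:=\tr Q-1,\qquad u:=\phi^{\top}Q^{2}\phi/\Delta-\phi^{\top}Q\phi.
\]
Since $Q=P+PQ/2$, we have $\tr(PQ)=2\Delta>0$. The Cauchy--Schwarz inequality and $\tr P=1$ give
\[
\tr Q^{2}=\tr(PQ)+\tfrac12\tr(PQ^{2})\geq2\Delta+2\Delta^{2}.
\]
Hence $\omega(u)=\tr Q^{2}/\Delta-\tr Q\geq1$.

Draw $j$ with probability proportional to $u(j)_{+}$, give it the weight $w=1/u(j)$, and replace $M$ by $M-I/2+w\phi(j)\phi(j)^{\top}$. This matrix is positive definite. By the Sherman--Morrison formula, the trace of its inverse is $\tr Q-\Delta=1$. For any function $h$, the conditional expectation of $wh(j)^{2}$ is at most $\|h\|^{2}/\omega(u_{+})\leq\|h\|^{2}$.

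After $4k$ steps, each costing $\mathcal{O}(Nk^{2})$, positivity of $M$ gives $\sum_{i}w_{i}\phi(j_{i})\phi(j_{i})^{\top}\succeq kI$. Let $f_{V}$ be the orthogonal projection of $f$ on $V$, and $h:=f-f_{V}$. Then $b-f_{V}$ is the weighted least squares fit to $h$, so
\[
k\|b-f_{V}\|^{2}\leq\sum_{i}w_{i}(b-f_{V})(j_{i})^{2}\leq\sum_{i}w_{i}h(j_{i})^{2}.
\]
The last sum has expectation at most $4k\|h\|^{2}$, and $\|f-b\|^{2}=\|h\|^{2}+\|b-f_{V}\|^{2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rows}]
Let $s_{p}$ be the variance of a $b_{p}$-balanced draw from row $p$, given $b_{p}$. Since $(T-T')^{2}\leq T+T'\leq2$, each round of Step 2(b) stops with probability $a_{p}$ and selects the row with probability $s_{p}$. Given everything before Step 2(b), row $p$ is therefore selected with probability
\begin{equation}\label{eq:q}
q_{p}:=s_{p}\sum_{i=0}^{N-1}(1-a_{p})^{i}.
\end{equation}

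\emph{Parts 1 and 2.} Given the first pass, the $Z_{p}$ are independent and non-negative, with means $a_{p}$. This proves part 1. For $p\notin S$ we have $\Pp(L_{p}=l)=la_{p}^{2}(1-a_{p})^{l-1}$, so the conditional variance of $Z_{p}$ is
\[
\sum_{l=1}^{N}la_{p}^{2}(1-a_{p})^{l-1}\frac{s_{p}}{ml}=\frac{a_{p}^{2}q_{p}}{m}.
\]
With $\Lambda:=\sum_{p\notin S}q_{p}$, it follows that $\E[Z^{2}]\leq\E[e^{\Lambda/m}]\prod_{p}a_{p}^{2}$.

For $q\in[0,1]$ we have $(1-q)e^{q/2}+q/2\leq1$, because $1-q\leq(1-q/2)^{2}$ and $e^{q/2}\leq(1-q/2)^{-1}$. Conditioning on one row at a time, we deduce that $W:=\Lambda/2-|S|\log2$ satisfies $\E[e^{W}]\leq1$. Now $\Lambda/(2k)\leq W_{+}+\log2$, so $\E[e^{\Lambda/(2k)}]\leq4$. Since $m\geq4k/\epsilon$, Jensen's inequality gives
\[
\E[e^{\Lambda/m}]\leq4^{\epsilon/2}\leq1+\epsilon.
\]

\emph{Part 3.} Step 2(a) reads at most $4kn\leq4k\ell$ entries in all, and Step 2(c) at most $kN$. Step 2(b) takes at most $\min(N,1/a_{p})$ rounds in conditional expectation, with four reads in each. Step 4 reads $\lesssim m\min(N,L_{p})$ entries of row $p$. The variable $L_{p}$ is independent of the first pass, and $\E[\min(N,L_{p})]\leq2\min(N,1/a_{p})$. Summing gives the first bound.

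As for operations, the designs and a nested orthonormal basis cost $\mathcal{O}(Nk^{4})$ in total, and each fit costs $\mathcal{O}(k^{2})$. By Remark~\ref{rem:tree}, maintaining the tree costs $\mathcal{O}(Nk\log2N)$ in each pass, and each balanced draw costs $\mathcal{O}(\log2N)$ times the current dimension. This gives the second bound.

\emph{Part 4.} Fix $F=\{p_{1}<\cdots<p_{r}\}$ and let $\rho_{p}(F):=\dist(A_{p},V_{F\cap\rng{p-1}})^{2}$. Let $\Omega_{i}$ be the event that $S\cap\rng{p_{i}}=\{p_{1},\ldots,p_{i}\}$, and let $\Omega_{0}$ be the sure event. Given $\Omega_{i-1}$, a fresh design is drawn for $V_{\{p_{1},\ldots,p_{i-1}\}}$. For $\Omega_{i}$ to occur, row $p_{i}$ must be fitted on that same design and then selected. Dropping the requirement that the intervening rows are not selected, (\ref{eq:q}) and Lemmas~\ref{lem:pair} and~\ref{lem:design} give
\[
\Pp(\Omega_{i}\mid\Omega_{i-1})\leq10\rho_{p_{i}}(F)/a_{p_{i}},\qquad p_{i}\in J.
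\]
For $p_{i}\notin J$ we bound this probability by one. Since $\rho_{p}(F)\leq\rho_{p}(F\cap J)$, Gram--Schmidt orthogonalization yields
\[
\Pp(S=F)\leq\prod_{p\in F\cap J}\frac{10\rho_{p}(F\cap J)}{a_{p}}=\det(10\,\Gamma_{F\cap J}).
\]
Multiply by $t^{|F\cap J|}$ and sum over $F$. Each subset of $J$ arises $2^{n-|J|}$ times, and the principal minors of $10t\,\Gamma_{J}$ sum to $\det(I+10t\,\Gamma_{J})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sparse}}

We first show that removing the particles $\zeta_{K_{p}}$ rarely makes an average small. Call row $p$ \emph{depleted} if $a_{p}<\mu(G_{p})/8$, and let $H$ be the number of depleted rows.

\begin{lem}\label{lem:depleted}
If $\kappa:=N/\tau\geq128$, then $\Pp(H\geq t)\leq3e^{-\kappa t/128}$ for every integer $t\geq1$.
\end{lem}

\begin{proof}
We may assume $t\leq n$. Rank the rows by increasing $\mu(G_{p})$. The row of rank $i$ has $\mu(G_{p})\geq i/\tau$. Call a row \emph{ordinary} if its rank is at least $t$. If $H\geq t$, some ordinary row is depleted.

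We generate $K$ in a way that depends on $t$ but has the correct law. Let $(I_{l},U_{l})_{l\geq1}$ be independent and uniform on $\rng{N}\times[0,1]$, independently of $\zeta$. An ordinary row with $a_{p}>0$ consumes the unused terms of this sequence in order, until $I_{l}\in R_{p}$ and $U_{l}<G_{p}(\zeta_{I_{l}})$. It then sets $K_{p}=I_{l}$. All other rows use separate randomness.

Let $F:=\rng{N}\setminus\{I_{l}:l\leq N/2\}$. This set is independent of $\zeta$ and has at least $N/2$ elements. Let $\Omega$ be the event that $\sum_{j\in F}G_{p}(\zeta_{j})\geq N\mu(G_{p})/4$ for every ordinary $p$. The Chernoff bound gives
\[
\Pp(\Omega^{\complement})\leq\sum_{i\geq t}e^{-\kappa i/16}\leq2e^{-\kappa t/16}.
\]

Let $L$ be the total number of terms consumed by the ordinary rows that are not depleted. Given $\zeta$ and the earlier steps, such a row consumes a geometric number of terms, with mean $\beta=N/(|R_{p}|a_{p})\leq16/\mu(G_{p})\leq16\tau/t$. Put $u:=t/(32\tau)$. The generating function of this number at $(1-u)^{-1}$ equals $(1-\beta u)^{-1}\leq e^{2\beta u}$. Hence $\E[(1-u)^{-L}]\leq e^{32\tau u}=e^{t}$, and
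\[
\Pp(L>N/2)\leq e^{t-uN/2}=e^{t-\kappa t/64}\leq e^{-\kappa t/128}.
\]

Finally, suppose that $\Omega$ holds, that $L\leq N/2$, and that $p$ is the first ordinary row to be depleted. The earlier ordinary rows removed no element of $F$, and the other rows removed at most $t-1$. Since $N\mu(G_{p})\geq\kappa t\geq8t$,
\[
Na_{p}\geq\sum_{j\in R_{p}}G_{p}(\zeta_{j})\geq N\mu(G_{p})/4-t\geq N\mu(G_{p})/8,
\]
which is a contradiction. So $H\geq t$ requires $\Omega^{\complement}$ or $L>N/2$.
\end{proof}

\begin{lem}\label{lem:det}
Let $v_{1},\ldots,v_{r}$ be independent copies of a square-integrable random element of a separable real Hilbert space, whose second moment operator has eigenvalues $(\lambda_{j})$. For $u\geq0$,
\[
\E\det\Big(I+u\sum_{i=1}^{r}v_{i}\otimes v_{i}\Big)\leq\prod_{j}(1+ur\lambda_{j}).
\]
\end{lem}

\begin{proof}
The determinant is unchanged if $\sum_{i}v_{i}\otimes v_{i}$ is replaced by the Gram matrix of the $v_{i}$. By the Cauchy--Binet formula in an eigenbasis, a principal minor of order $k$ of that matrix has expectation $k!\,e_{k}(\lambda)$, where $e_{k}$ is the elementary symmetric function. The left side therefore equals $\sum_{k}u^{k}\binom{r}{k}k!\,e_{k}(\lambda)\leq\sum_{k}(ur)^{k}e_{k}(\lambda)$.
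\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The pair $(\zeta,K)$ has the same law as in the recycled estimator, and $|R_{n}|\geq N/2$. Parts 1 and 2 follow from Theorem~\ref{thm:rows}, applied conditionally on $(\zeta,K)$, and Proposition~\ref{prop:ltz}.

For part 3, let $J$ be the set of rows that are not depleted. Let $h(x)\in\mathbb{R}^{n}$ have coordinates $\{G_{p}(x)-\mu(G_{p})\}/\sqrt{\mu(G_{p})}$, and put $\hat{\Sigma}:=N^{-1}\sum_{j}h(\zeta_{j})h(\zeta_{j})^{\top}$. This matrix dominates the empirical covariance matrix of $h$. Each principal minor of $\Gamma_{J}$ is therefore at most the corresponding minor of $8\hat{\Sigma}$. For $t\geq e$, part 4 of Theorem~\ref{thm:rows} and Jensen's inequality give
\[
\E\big[e^{|S\cap J|}\mid\zeta,K\big]\leq2^{H}\det(I+80t\hat{\Sigma})^{1/\log t}.
\]
Now use $|S|\leq|S\cap J|+H$, Jensen's inequality, Lemma~\ref{lem:det} and $1+80x\leq(1+x)^{80}$. Optimizing over $t$, we obtain
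\[
\E\big[e^{|S|-2H}\big]\leq e^{80D(\Sigma)}.
\]
Together with Lemma~\ref{lem:depleted}, this shows that $k=|S|+1$ satisfies $\E[k^{8}]\lesssim D(\Sigma)^{8}$.

Also $\ell\leq8\tau+NH$, and Lemma~\ref{lem:depleted} gives $\E[H^{2}]\lesssim e^{-\kappa/128}\lesssim\kappa^{-2}$. Thus $\E[\ell^{2}]\lesssim\tau^{2}$. Step 2 of Algorithm~\ref{alg:sparse} has expected cost $\lesssim\E[\ell]$. The bounds for Step 3 follow from part 3 of Theorem~\ref{thm:rows} and the Cauchy--Schwarz inequality.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\bar{\Sigma}$ be the Gram matrix in $L^{2}(\mu)$ of the independent random functions $\bar{G}_{p}-1$. As $\mu(G_{p})\leq1$, its principal minors dominate those of $\Sigma$. Lemma~\ref{lem:det} gives $\mathsf{E}\det(I+t\Sigma)\leq\prod_{j}(1+tn\lambda_{j})$, so $\mathsf{E}[D(\Sigma)]\leq D_{n}(\lambda)$ by Jensen's inequality. Next, $\mathsf{E}[\tau]=n\,\mathsf{E}[\bar{g}(Y)/\nu(Y)]\leq nB$. By Proposition~\ref{prop:ltz},
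\[
\mathsf{E}\big[\var(\grec/\gamma)\big]\leq e^{2nB/N}-1\leq\delta\epsilon/96.
\]
Three applications of Markov's inequality show that, with probability at least $1-\delta$,
\[
D(\Sigma)\leq3D_{n}(\lambda)/\delta,\qquad\tau\leq3nB/\delta\leq\epsilon N/128,\qquad\var(\grec/\gamma)\leq\epsilon/32.
\]
Parts 1--3 now follow from Theorem~\ref{thm:sparse}, since $(1+\epsilon)(1+\epsilon/32)\leq1+2\epsilon$. Finally, $n^{-1}\log(1+en\lambda_{j})$ tends to zero and is bounded by the summable sequence $e\lambda_{j}$. So $D_{n}(\lambda)/n\to0$ by dominated convergence.
\end{proof}

For a real random variable $W$, let $Q(W;l):=\sup_{x}\Pp(x\leq W\leq x+l)$. We use the Kolmogorov--Rogozin inequality \citep{rog}: for independent $W_{1},\ldots,W_{n}$ and $0<l\leq h$,
\begin{equation}\label{eq:kr}
Q\Big(\sum_{p}W_{p};h\Big)\lesssim\frac{h}{l}\Big[\sum_{p}\{1-Q(W_{p};l)\}\Big]^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
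We construct a random model in which each $\log\nu(Y_{p})$ has an uncertainty of order $n^{-1/2}$, which takes of the order of $d_{n}(\lambda^{*})$ evaluations to resolve.

\emph{The model.} Put $w_{j}:=\min(1,n\lambda_{j}^{*})$. Choose $r$ with $w_{r}>0$ and $d:=\sum_{j\leq r}w_{j}\geq d_{n}(\lambda^{*})/2$. Then $1/(2c_{0})\leq d\leq n$, and we may assume $d\geq256$. Let
\[
E:=\rng{r},\qquad\mu_{j}:=w_{j}/d\leq1/d,\qquad\rho:=\tfrac12\sqrt{d/n}\leq\tfrac12,\qquad\beta:=8/\sqrt{d}\leq\tfrac12.
\]
Let $M$ be a large integer. Independently for $u\in\rng{M}$, draw a uniform sign $\theta_{u}$, and then conditionally independent signs $\xi_{u}(1),\ldots,\xi_{u}(r)$ with mean $\beta\theta_{u}$. On $\mathsf{Y}:=\rng{M}\times\{-1,1\}$ with counting measure, define
\[
g(j,(u,s)):=\frac{1+s\rho\,\xi_{u}(j)}{2M},\qquad\text{so that}\qquad\nu(u,s)=\frac{1+s\rho\,\mu(\xi_{u})}{2M}.
\]
This is a transition density, and the envelope $\bar{g}=1/M$ has $B=2$.

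The form (\ref{eq:form}) is unchanged when a constant is added to $f$. If $\mu(f)=0$, its value is
\[
\frac{1}{M}\sum_{u}\frac{\rho^{2}\mu(f\xi_{u})^{2}}{1-\rho^{2}\mu(\xi_{u})^{2}}\leq\frac{4\rho^{2}}{3}\cdot\frac{1}{M}\sum_{u}\mu(f\xi_{u})^{2}.
\]
The last average has expectation $(1-\beta^{2})\sum_{j}\mu_{j}^{2}f_{j}^{2}$. Since $E$ is finite, the law of large numbers shows that, with probability tending to one as $M\to\infty$, the form is at most
\[
4\rho^{2}\sum_{j}\mu_{j}^{2}f_{j}^{2}\leq\sum_{j}\mu_{j}\lambda_{j}^{*}f_{j}^{2}
\]
for all such $f$. By the min--max principle, the model then belongs to $\mathcal{M}(\lambda^{*})$.

\emph{What the algorithm learns.} Write $Y_{p}=(u_{p},s_{p})$. The $u_{p}$ are uniform and independent of the model, so they are distinct with probability tending to one as $M\to\infty$. Condition on distinct values, and relabel so that $u_{p}=p$. Condition also on the algorithm's internal randomness and on the $\xi_{u}$ with $u>n$. The triples $(\theta_{p},\xi_{p},s_{p})$, $p\leq n$, are then independent. The law of the $p$th triple has density
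\begin{equation}\label{eq:tilt}
1+s_{p}\rho\,\mu(\xi_{p})\in[1/2,3/2]
\end{equation}
with respect to a reference law under which $s_{p}$ is an independent uniform sign.

Each evaluation reveals one sign $\xi_{u}(j)$. Call $p$ \emph{unresolved} if, when the algorithm stops, at most $d/2$ entries of $\xi_{p}$ have been revealed and their sum has absolute value at most $10\sqrt{d}$. For $c_{0}\leq1/16$, at most $4c_{0}n\leq n/4$ indices violate the first condition.

If the $p$th triple is given its reference law, the successive new entries revealed in $\xi_{p}$ are independent given $\theta_{p}$, with mean $\beta\theta_{p}$, however they are chosen. Their drift over $d/2$ steps is at most $4\sqrt{d}$. By Kolmogorov's maximal inequality and (\ref{eq:tilt}), the probability that $p$ satisfies the first condition but not the second is at most
\[
\frac{3}{2}\cdot\frac{d/2}{36d}=\frac{1}{48}.
\]
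By Markov's inequality, at least $n/2$ indices are unresolved with probability at least $11/12$.

\emph{The remaining uncertainty.} Given the observations, a transcript of the algorithm occurs exactly when the entries it reveals take the recorded values. So $\xi_{1},\ldots,\xi_{n}$ remain independent given the observations and the transcript.

Let $p$ be unresolved, and first consider the reference law conditioned on $s_{p}$ and the revealed entries. The log-odds of $\theta_{p}$ have absolute value at most $10\sqrt{d}\log\{(1+\beta)/(1-\beta)\}\leq240$. The unrevealed entries have total $\mu$-mass at least $1/2$. Let $V_{p}$ be their contribution to $\mu(\xi_{p})$. Given $\theta_{p}$, the variable $\theta_{p}V_{p}$ has mean at least $4/\sqrt{d}$ and variance at most $\sum_{j}\mu_{j}^{2}\leq1/d$. By Chebyshev's inequality, each of the events
\[
\{V_{p}\geq2/\sqrt{d}\},\qquad\{V_{p}\leq-2/\sqrt{d}\}
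\]
has probability bounded below by a positive absolute constant. Restoring the factor (\ref{eq:tilt}) changes conditional probabilities by a factor of at most three.

The values of $W_{p}:=\log\{1+s_{p}\rho\,\mu(\xi_{p})\}$ on these two events are separated by at least $(2\rho/3)(4/\sqrt{d})>n^{-1/2}$. Hence, conditionally, $Q(W_{p};n^{-1/2})\leq1-c_{1}$ for an absolute $c_{1}>0$.

Now $\log\gamma=\sum_{p}W_{p}-n\log2$. When at least $n/2$ indices are unresolved, (\ref{eq:kr}) bounds the conditional concentration function by $Q(\log\gamma;h)\lesssim h$ for $h\geq n^{-1/2}$. Take $h=\sqrt{2c_{0}}$, which is at least $n^{-1/2}$ and at least $2c_{0}$. If $c_{0}$ is small enough, the conditional probability of (\ref{eq:success}) is at most $1/12$.

Altogether, the probability of (\ref{eq:success}), averaged over the random model, is at most $1/6+o(1)$ as $M\to\infty$. The model lies in $\mathcal{M}(\lambda^{*})$ with probability $1-o(1)$, so some member of this class has the stated property.
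\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The first inequality is Theorem~\ref{thm:lower}. For the second, apply Theorem~\ref{thm:upper} with $\delta$ and $\epsilon$ small absolute constants, and stop the algorithm after a large constant multiple of $nD_{n}(\lambda^{*})$ evaluations. The inequalities of Chebyshev and Markov give (\ref{eq:success}) with probability at least $1/2$. The third inequality follows by taking $t=e$ and using $\lambda_{j}^{*}\leq1$.

Suppose that $j^{a}\lambda_{j}^{*}$ is non-decreasing, and let $k\leq d_{n}(\lambda^{*})$ be the number of $j$ with $n\lambda_{j}^{*}\geq1$. For $j\leq k$ we have $n\lambda_{j}^{*}\leq\{(k+1)/j\}^{a}$, and $(k+1)^{k}/k!\leq e^{k}$. Taking $t=e$ therefore gives $D_{n}(\lambda^{*})\leq1+(e+a)d_{n}(\lambda^{*})$. This covers the last two columns of the table, where $d_{n}(\lambda^{*})$ has order $n^{1/\alpha}$ and $n/\log n$ respectively. In the first column $d_{n}(\lambda^{*})$ has order $(\log n)^{r}$, and $\sum_{j}\log(1+n^{2}\lambda_{j}^{*})=\mathcal{O}((\log n)^{r+1})$. The choice $t=n$ gives the matching upper bound.
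\end{proof}

\section{Proofs of Propositions~\ref{prop:analytic} and~\ref{prop:vc}}

We use the optimality of principal components. If $V\subseteq L^{2}(\mu)$ has dimension at most $k$, then
\begin{equation}\label{eq:pca}
\sum_{j>k}\lambda_{j}\leq\mathsf{E}\big[\dist(\bar{G}_{1},V)^{2}\big],\qquad
\sum_{j>k}\lambda_{j}(\Sigma)\leq\sum_{p=1}^{n}\frac{\dist(G_{p},V)^{2}}{\mu(G_{p})},
\end{equation}
where $\lambda_{j}(\Sigma)$ is the $j$th largest eigenvalue of $\Sigma$. Centring the functions and the space $V$ can only reduce these distances.

\begin{proof}[Proof of Proposition~\ref{prop:analytic}]
Let $h:=(2\log n)^{1/\beta}$ and $\mathsf{Y}_{n}:=\{y\in[-h,h]^{r}:\nu(y)\geq n^{-2}\}$. An observation falls outside $\mathsf{Y}_{n}$ with probability $\mathcal{O}(h^{r}n^{-2})$. Consider the model in which all such observations are replaced by one symbol $\dagger$, with envelope one at $\dagger$. It has $B\leq1+M(2h)^{r}$. With probability tending to one, no observation is replaced and the two models give the same potentials. It therefore suffices to treat the modified model.

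Cover $[-h,h]^{r}$ by $\mathcal{O}(h^{r})$ cubes of side $1/(2M)$. On each cube, the Taylor polynomial of $g(x,\cdot)$ of degree $q-1$ about the centre has error at most
\[
M\binom{q+r-1}{r-1}4^{-q}\leq M2^{r-q},
\]
uniformly in $x$. Choose $q=\mathcal{O}(\log n)$ to make this at most $n^{-3}$. Let $V$ be spanned by all the Taylor coefficients, regarded as functions of $x$, together with $g(\cdot,\dagger)$. Its dimension is $k=\mathcal{O}((h\log n)^{r})$. By (\ref{eq:pca}),
\[
\sum_{j>k}\lambda_{j}\leq\int_{\mathsf{Y}_{n}}\frac{n^{-6}}{\nu(y)}\,{\rm d}y\leq(2h)^{r}n^{-4}.
\]
Taking $t=n$ gives $D_{n}(\lambda)=\mathcal{O}((h\log n)^{r})$. The result follows from Theorem~\ref{thm:upper} with $\delta=1/\log n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vc}]
By \citet{haussler}, for every $\mu$ and $\rho\in(0,1]$ there are at most $e(v+1)(2e/\rho)^{v}$ sets in the class such that each set in the class differs from one of them by $\mu$-measure at most $\rho$. Let $V$ be the span of their indicators. The second bound in (\ref{eq:pca}) is then at most $\rho\tau$.

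In what follows, constants depend only on $v$. Using also $\tr\Sigma\leq n\leq\tau$, we obtain $\sum_{j>k}\lambda_{j}(\Sigma)=\mathcal{O}(\tau k^{-1/v})$ for all $k\geq1$. By monotonicity, $\lambda_{j}(\Sigma)=\mathcal{O}(\tau j^{-1-1/v})$. Comparison with an integral now gives $\sum_{j}\log\{1+e\lambda_{j}(\Sigma)\}=\mathcal{O}(\tau^{v/(v+1)})$.
\end{proof}

\end{document}
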